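# On the reduction of pseudolinear programs to polynomially many linear programs

Claude

*Autonomous unpublished manuscript*

*MSC 2020:* 90C32, 90C05, 90C31, 90C60

*Keywords:* Fractional programming, pseudolinearity, implicit function, Charnes–Cooper transformation, parametric search.

**Abstract:** A pseudolinear function $f$ is described by an implicit equation $p(f(x),x)=0$, where $p(t,\cdot)$ is affine and has the sign of $t-f$. We prove that if $p$ is a given polynomial of degree $D$ in $t$, then $f$ can be minimized exactly over any polytope with $m$ inequalities by solving a number of linear programs that is polynomial in $m$ and $D$ and independent of all numerical data. The remaining work consists of polynomially many real arithmetic operations and evaluations of $f$. The result extends to algebraic equations with known branch points and, with an additive logarithmic term, to smooth equations. As a by-product, parametric search over one right-hand side of a linear program can be carried out with the linear programming solver as a black box.

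## 1. Introduction

Linear fractional programming owes much of its usefulness to the theorem of Charnes and Cooper [5]: a ratio of two affine functions can be minimized over a polytope by solving one linear program. Martos [9] extended the simplex method to pseudolinear objectives, and pseudolinear programming has since been regarded as a close relative of linear programming. It is natural to ask how many linear programs a pseudolinear program really costs.

Komlósi [8] studies pseudolinearity through the implicit functions that describe the level sets, and these are affine. The quadratic fractional functions obtained in [8, Th. 4–6] all depend on a single linear fractional function, so the Charnes–Cooper theorem covers them. The implicit description produces many further pseudolinear functions, however, such as suitable branches of

$$a_0(x)+a_1(x)f+\dots+a_D(x)f^D=0,\qquad a_0,\dots,a_D\ \text{affine}. \tag{1}$$

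The linear fractional functions form the case $D=1$. The internal rate of return of a mix of investments is an example of higher degree.

Pseudolinear programs can be solved by finitely many linear programs [4], and bisection gives bounds that depend on the length of the data. Polynomial bounds independent of the data are known under additional assumptions. Radzik [13] and Dadush, Koh, Natura and Végh [7] treat linear fractional objectives over $0/1$ sets. Megiddo's parametric search [10] and its extensions [11, 16] simulate a solver on an unknown parameter, and they need the solver's comparisons to be of low degree in that parameter. To our knowledge, no data-independent polynomial reduction was known for arbitrary polytopes, even for $D=2$.

This paper gives such a reduction for every equation (1). Th. 1 treats polynomial and smooth equations, and Th. 2 treats algebraic ones. Th. 3 applies the same method to parametric search. Strongly polynomial algorithms for linear programming have recently been announced [12, 17]. Our proofs do not depend on them: any solver that needs polynomially many operations on real data can be inserted.

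We work in the real number model and evaluate $f$ exactly. Bit sizes are controlled only in Th. 3. Objectives with no regularity at all are not covered. The symbol $\operatorname{poly}(\cdot)$ denotes a polynomial with absolute coefficients, whose degree we have not tried to make small.

**Definition 1.** A differentiable function $f$ on an open convex set $X\subseteq R^n$ is *pseudolinear* if both $f$ and $-f$ are pseudoconvex.

**Proposition 1** [6]**.** *If $f$ is pseudolinear, then $f(x)-f(y)$ and $\nabla f(y)^T(x-y)$ have the same sign for all $x,y\in X$.*

## 2. Local analysis of the level equation and a search by extrapolation

Let $P=\{x:Ax\le b\}\subset X$ be a nonempty bounded polyhedron with $m$ inequalities, and let $v_0$ be a starting vertex. Put

$$t^*=\min_P f,\qquad I=[t^*,f(v_0)].$$

We call $f(x)-t^*$ the *gap* of $x$, and write $|I|$ for the length of $I$.

**Definition 2.** A function $p(t,x)$, affine in $x$, is a *level equation* of $f$ if

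$$\text{(SIGN)}\qquad \operatorname{sgn}p(t,x)=\operatorname{sgn}(t-f(x))\quad\text{for } t\in I,\ x\in P.$$

Let $D\ge1$ and $\rho>0$. The equation is of *type $(D,\rho)$* if $p(\cdot,x)\in C^{D+1}(I)$ and

$$\rho^{D+1}|\partial_t^{D+1}p(t,x)|\le\max_{0\le j\le D}\rho^j|\partial_t^jp(t,x)|\quad\text{for } t\in I,\ x\in P. \tag{2}$$

It is of *type $(D,\infty)$* if it is a polynomial of degree at most $D$ in $t$.

Nothing is required of $p(t,\cdot)$ for $t\notin I$. By Prop. 1 a level equation always exists, namely

$$p(t,x)=\nabla f(x_t)^T(x_t-x),\qquad\text{where } f(x_t)=t. \tag{3}$$

It is convenient to apply the Charnes–Cooper transformation that divides the vector $(b-Ax,1)$ by the sum of its coordinates. We divide $p$ by the same sum, which affects neither (SIGN) nor (2). After renaming the data and replacing $m+1$ by $m$, we may assume until Section 3.3 that

$$P=\{x\in R^m: Ax=0,\ x\ge0,\ \textstyle\sum_i x_i=1\},$$

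that $A$ has at most $m$ rows, and that $p$ is linear in $x$. We extend $f$ to positive multiples of points of $P$ by $f(\lambda x)=f(x)$. Put

$$K=4(m+2)(4D)^{D+1}.$$

For a centre $\gamma\in I$ and $s>0$ write

$$c_j(x)=\frac{\partial_t^jp(\gamma,x)}{j!},\qquad \|x\|_s=\max_{0\le j\le D}|c_j(x)|s^j .$$

The $c_j$ are linear, so $\|\cdot\|_s$ is a seminorm.

**Lemma 1.** *Let $p$ be of type $(D,\rho)$, let $0<|I|\le\rho/K$, and let $x$ be a positive multiple of a point of $P$. Then $\|x\|_s>0$, and the following statements hold.*

(i) *If $\gamma\le\beta\le\gamma+s$ and $\beta+s\in I$, then for the nodes $t_i=\beta+is/D$, $i=0,\dots,D$,*

$$\frac{\|x\|_s}{K}\le\max_i|p(t_i,x)|\le\sum_i|p(t_i,x)|\le K\|x\|_s .$$

(ii) *If $f(x)\in I$ and $s=|f(x)-\gamma|>0$, then at least two of the terms $|c_j(x)|s^j$ are at least $\|x\|_s/(2D)$. In particular, $s$ is within a factor $2D$ of $|c_i(x)/c_j(x)|^{1/(j-i)}$ for some $i<j$.*

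**Proof.** Let $q(t)=\sum_{j\le D}c_j(x)(t-\gamma)^j$. We claim that for $t\in I$ and $|t-\gamma|\le r\le2\rho/K$,

$$|p(t,x)-q(t)|\le\frac4K\|x\|_r. \tag{4}$$

This is trivial if $\rho=\infty$. Otherwise consider the vector $w(t)=(\rho^j\partial_t^jp(t,x))_{j\le D}$. By (2), $\|w'\|_\infty\le\|w\|_\infty/\rho$. Grönwall's inequality gives $\|w(t)\|_\infty\le e\,D!\,\|x\|_\rho$ on $I$. The Taylor remainder is therefore at most

$$\frac{e}{D+1}\Big(\frac r\rho\Big)^{D+1}\|x\|_\rho\le\frac{2r}{\rho}\|x\|_r ,$$

which proves (4). If all $c_j(x)$ vanished, (4) would give $p(\cdot,x)=0$ on $I$, contrary to (SIGN).

(i) In the variable $(t-\gamma)/(2s)$ the nodes lie in $[0,1]$ and are at least $1/(2D)$ apart. The coefficients of the Lagrange basis polynomials are thus at most $(4D)^D$ in absolute value. Hence

$$\max_i|q(t_i)|\ge\frac{\|x\|_{2s}}{(D+1)(4D)^D}\ge\frac{24}K\|x\|_{2s}.$$

The lower bound follows from (4) with $r=2s$. Also by (4), the sum is at most $(D+1)(D+2)2^D\|x\|_s\le K\|x\|_s$.

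(ii) By (4), $|q(f(x))|\le\|x\|_s/2$. So the absolute values of the $D$ terms other than the largest add up to at least $\|x\|_s/2$. $\Diamond$

The next lemma is the reason why our bounds do not depend on the data. It is a multiplicative counterpart of Goemans' lemma on geometrically decreasing subset sums (see [13]).

**Definition 3.** A *chain* is a sequence with $r_1\ge2$ and $r_{j+1}\ge r_j^2$. A set $\Sigma$ of positive numbers is *$L$-sparse*, $L\ge 1$, if every chain formed by ratios of elements of $\Sigma$ has at most $L$ terms.

**Definition 4.** A formula over the reals has *size at most $B$* if it has at most $B$ variables and at most $B$ polynomials, all with integer coefficients, whose degrees and coefficient bit sizes are at most $B$. A number $\xi>0$ is *$B$-simple over* $\theta\in R^N$ if it is the unique solution of a formula $\Phi(\theta,\xi)$ of size at most $B$ with quantifier prefix $\exists\dots\exists\,\forall\dots\forall$. Here $N\le B$.

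We need two standard facts of real algebraic geometry.

**Proposition 2** [3, Ch. 13–14], [14]**.** (i) *A prenex formula of size at most $B$ with a bounded number of quantifier blocks is equivalent to a quantifier-free formula with integer polynomials whose number, degrees and bit sizes are at most $2^{\operatorname{poly}(B)}$.*

(ii) *A nonempty subset of $R^N$, described without quantifiers by $s$ integer polynomials of degree at most $d\ge2$ and bit size at most $b$, contains a point of norm at most $2^{b(sd)^{O(N)}}$.*

**Lemma 2.** *For every $\theta$, the numbers that lie within a factor $2^B$ of a $B$-simple number over $\theta$ form a $\operatorname{poly}(B)$-sparse set.*

**Proof.** Take a chain of ratios of such numbers, and replace each number by its simple neighbour. Each $\log_2r_j$ changes by at most $2B$. Discard the $O(\log B)$ initial terms with $\log_2r_j<3B$, and keep every second one of the rest. We obtain a chain $R_1,\dots,R_\ell$ of ratios of simple numbers. It suffices to bound $\ell$.

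Fix formulas defining these numbers. Consider the pairs $(\theta',w)\in R^{N+1}$ for which each formula has a unique solution, this solution is positive, and the resulting ratios satisfy

$$R_1(\theta')\ge2,\qquad R_{j+1}(\theta')\ge R_j(\theta')^2,\qquad w\ge R_\ell(\theta').$$

This set is nonempty, because we can take $\theta'=\theta$. It is described by $O(\ell)$ conditions, each of size $O(B)$ and with a bounded number of quantifier blocks. Apply Prop. 2(i) to each condition separately, and then Prop. 2(ii) to their conjunction. We obtain a point of the set with $\log_2w\le2^{\operatorname{poly}(B)}\ell^{O(B)}$. But every point of the set has $\log_2w\ge2^{\ell-1}$. Hence $\ell\le\operatorname{poly}(B)$. $\Diamond$

From now on "simple" and "sparse" refer to polynomially bounded $B$ and $L$. The vector $\theta$ occurs only in the analysis, so it may contain numbers that the algorithm does not know. Every positive coordinate of $\theta$ is simple over $\theta$.

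A vertex $v$ of $P$ is the unique solution of a linear system determined by its support. The numbers $|c_i(v)/c_j(v)|^{1/(j-i)}$ in Lemma 1(ii) are therefore simple over the entries of $A$ and the coefficients of $c_0,\dots,c_D$. Under the assumptions of Lemma 1, every $\gamma\in I$ thus has the following property:

$$\text{(SP)}\qquad\text{the positive numbers } |f(v)-\gamma|,\ v\text{ a vertex with } f(v)\in I,\text{ form a sparse set.}$$

Our search procedure extrapolates upper bounds on a logarithmic scale. Related ideas in one variable are the look-ahead step of [7] and quadratic interval refinement [1].

**Lemma 3.** *Let $\Sigma$ be $L$-sparse, and let $y^*\in R^q_+$ be an unknown vector whose positive coordinates belong to $\Sigma$. Call $u$ a* bound *if $u\ge y^*$ and the positive coordinates of $u$ belong to $\Sigma$. Suppose that one bound is known, and that a procedure* TRY$(z)$ *does one of the following for each $z\ge0$:*

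(a) *it fails, which is allowed only if $y^*\not\le z$;*

(b) *it returns a bound $u'$ with $u'_i<z_i/4$ for some $i$;*

(c) *it stops.*

*Then one can make it stop within $O(q^2L^2)$ calls, with $O(q)$ arithmetic operations between calls.*

**Proof.** We keep two bounds $u\le U$, both initially equal to the known one. We call TRY$(z)$ with

$$z_i=2u_i^2/U_i\qquad(z_i=0\text{ if }u_i=0).$$

In case (b) we replace $u$ by the coordinatewise minimum of $u$ and $u'$. In case (a) we replace $U$ by $u$.

In case (b), some positive coordinate $u_i$ either becomes zero or takes a new value with

$$U_i/u_i^{\rm new}>2(U_i/u_i)^2.$$

While $U$ is fixed, the successive left-hand sides belonging to one index $i$ form a chain. So case (b) occurs at most $q(L+1)$ times in a row.

In case (a) there is an index $i$ with $y_i^*>z_i$. Then $y_i^*>0$ and

$$U_i/y_i^*>2(u_i/y_i^*)^2\ge2 .$$

All later values of $U_i$ are at most the present $u_i$. Hence the left-hand sides belonging to one index $i$, read backwards, form a chain. So case (a) occurs at most $qL$ times. $\Diamond$

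## 3. Pseudolinear programs as short sequences of linear programs

The linear programming solver is assumed to return an optimal vertex or to report infeasibility. Whenever we meet a vertex $v$ with $f(v)\in I$, we maximize $p(f(v),\cdot)$ over $P$. By (SIGN), $v$ is optimal exactly when the maximum is zero, and in that case the whole computation ends. We may therefore assume that the vertices met below have positive gaps.

To *test* a number $t\le f(v_0)$, we compute a vertex $v$ maximizing $p(t,\cdot)$ over $P$ and check whether $f(v)\le t$. This holds if and only if $t\ge t^*$. For $t>f(v_0)$ the test just returns $v_0$. Thus a test either proves that $t<t^*$ or supplies a vertex with $f(v)\le t$.

A *gauge* of a number $\gamma\ne t^*$ is a number $s$ with $s/5\le|\gamma-t^*|\le s$.

**Lemma 4.** *If $\gamma\le f(v_0)$ satisfies* (SP)*, then polynomially many tests give a gauge of $\gamma$ or an optimal vertex.*

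**Proof.** Test $\gamma$. If $\gamma=t^*$, we obtain an optimal vertex. Otherwise we use Lemma 3 with $q=1$.

If $\gamma<t^*$, put $y^*=t^*-\gamma$. The numbers $f(v)-\gamma$ are bounds, and $v_0$ gives the first one.

If $\gamma>t^*$, put $y^*=1/(\gamma-t^*)$. The numbers $1/(\gamma-f(v))$ with $f(v)<\gamma$ are bounds, and the test of $\gamma$ has given one.

In either case one test decides whether $y^*\le z$ and, if so, supplies a bound not exceeding $z$. Let TRY$(z)$ fail if $y^*>z$, return a bound at most $z/5$ if $y^*\le z/5$, and stop otherwise. When it stops, $y^*$ is known within a factor 5. $\Diamond$

### 3.1. An extension of the Charnes–Cooper theorem

Assume for the moment that $p$ is of type $(D,\rho)$ and $|I|\le\rho/K$. Then Lemma 4 applies to every $\gamma\in I$, and the following operation costs polynomially many tests.

*Refinement by a factor $M\le K^{20}$.* Given a point $x$ with $f(x)\in I$ and gap $g$, compute a gauge $s$ of $f(x)$. Bisect $[f(x)-s,f(x)]$ down to length $s/(25M)$. This gives a vertex $v$ with gap at most $g/(5M)$. Then compute a gauge $\sigma$ of $f(v)$. It satisfies $\sigma\le g/M$.

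From now on $c_j$ and $\|\cdot\|_s$ refer to the centre $t^*$. Fix an optimal vertex $x^*$, and let $\kappa(s)$ be the least index at which the maximum defining $\|x^*\|_s$ is attained. This index is nondecreasing in $s$. Since $c_0(x^*)=0$, we have $1\le\kappa(s)\le D$.

As long as $\kappa$ is constant, the size of $p(\cdot,x^*)$ near $t^*$ follows a power law, which yields valid inequalities for $x^*$. We turn them into upper bounds on the coordinates of $x^*$. Coordinatewise maxima are used in a similar spirit in the max central path of [2].

**Lemma 5.** *Let $1\le k\le D$, and suppose that we know a vertex with gap $g_0\le|I|$ and $\kappa(g_0)\le k$. Then $\operatorname{poly}(m,D)$ linear programs give an optimal vertex, or a vertex whose gap $g\le g_0$ satisfies $\kappa(g)\le k-1$.*

**Proof.** We describe a procedure that finds an optimal vertex within $T=\operatorname{poly}(m,D)$ linear programs, provided that throughout the run

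$$\kappa=k\ \text{ between the smallest gap found so far and } g_0. \tag{5}$$

We interrupt it after $T$ programs, or earlier if an instruction cannot be carried out. If it is interrupted, then (5) has been violated, and the best vertex found has the required property. So assume (5).

*Step 1: an auxiliary polytope.* Put $M=K^5$. Refine the given vertex by the factor $2M$. This gives a value $\beta$ with a gauge $s\le g_0/(2M)$. Define the linear functions

$$N(x)=\sum_{i=0}^Dp(\beta+is/D,x),\qquad N'(x)=\sum_{i=0}^Dp(\beta+iMs/D,x).$$

All nodes lie in $I$. Let $Y$ consist of the nonnegative vectors $y=(x,w_1,w_2)\in R^{m+2}$ with

$$Ax=0,\qquad N(x)=1,\qquad w_1=p(\beta,x),\qquad w_2=K^2M^kN(x)-N'(x).$$

The condition $w_1\ge0$ means $f(x)\le\beta$. For such $x$ all summands of $N$ and $N'$ are nonnegative, so Lemma 1(i) shows that $N(x)$ and $N'(x)$ are within a factor $K$ of $\|x\|_s$ and $\|x\|_{Ms}$, respectively. In particular, $Y$ is bounded and $1/K\le\|x\|_s\le K$ on $Y$.

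By (5), $\|x^*\|_{Ms}=M^k\|x^*\|_s$. Therefore a positive multiple of $x^*$, which we again denote by $x^*$, gives a point $y^*\in Y$.

We claim that if $y\in Y$ and its first part $x$ has gap $g>0$, then

$$\|x\|_\tau\ge\frac{\tau^{k-1}g}{K^2s^k}\qquad\text{for } 0<\tau\le g. \tag{6}$$

Indeed, $w_2\ge0$ gives $\|x\|_{Ms}\le K^4M^k\|x\|_s$. Hence $|c_j(x)|s^j\le\|x\|_s/K$ for $j>k$, and the maximum defining $\|x\|_s$ is attained at an index at most $k$. Since $g\le s$, it follows that

$$\|x\|_g\ge(g/s)^k\|x\|_s\qquad\text{and}\qquad|c_j(x)|g^j\le\|x\|_g/K\quad(j>k).$$

As $K>2D$, both indices supplied by Lemma 1(ii) are at most $k$. So for some $i\le k-1$ we have

$$|c_i(x)|g^i\ge\|x\|_g/K\ge(g/s)^k/K^2.$$

Multiplying by $(\tau/g)^i\ge(\tau/g)^{k-1}$ proves (6).

*Step 2: the bounds.* Let $v$ be a vertex found during the run, and let $\sigma\le s$ be a gauge of $f(v)$. Define the polytope

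$$S(v,\sigma)=\{y\in Y:\ |p(f(v)+i\sigma/D,x)|\le K^3(\sigma/s)^k,\ i=0,\dots,D\}.$$

Let $u(v,\sigma)$ be the vector of its coordinatewise maxima, computed by $m+2$ linear programs. For the analysis put

$$E(\lambda)=\{y\in Y:\|x\|_\sigma\le\lambda(\sigma/s)^k\}.$$

By (5) and Lemma 1(i),

$$y^*\in E(K),\qquad E(K^2)\subseteq S(v,\sigma)\subseteq E(K^4). \tag{7}$$

Thus $u(v,\sigma)\ge y^*$.

We show that the positive coordinates of all these vectors lie in one sparse set. Let $\theta$ consist of $s$, $K$, the data of $Y$, the coefficients of the $c_j$, the coordinates of $y^*$, and the coordinatewise maxima of $Y$. By Lemma 1(ii), $\sigma$ is within a factor $10D$ of a number $\hat\sigma=|c_i(v)/c_j(v)|^{1/(j-i)}$. Put

$$\hat E=\{y\in Y:\|x\|_{\hat\sigma}\le K^6(\hat\sigma/s)^k\}.$$

The positive coordinatewise maxima of $\hat E$ are simple over $\theta$. In the defining formula, existential quantifiers introduce $v$, $\hat\sigma$ and a maximizer, and universal quantifiers express maximality.

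Since $(10D)^D\le K^2$, we have $E(K^4)\subseteq\hat E\subseteq E(K^8)$. Moreover, if $y\in E(K^8)$, then

$$(1-K^{-7})y^*+K^{-7}y\in E(2K)\subseteq S(v,\sigma).$$

Hence the coordinatewise maxima of $S(v,\sigma)$ and $\hat E$ agree within a factor $K^7$. Lemma 2 now gives the required sparse set. It also contains the positive coordinates of $y^*$ and of the vector of maxima of $Y$, which is our initial bound.

*Step 3: the procedure* TRY$(z)$. Find $y\in Y$ with $y\le z$. If there is none, fail; this is allowed because $y^*\in Y$. Otherwise let $x$ be the first part of $y$, and let $g$ be its gap. If $g=0$, a test of $f(x)$ ends the computation. If $g>0$, refine $x$ by the factor $K^{20}$. This gives a vertex $v$ and a gauge $\sigma$ with

$$r:=g/\sigma\ge K^{20}.$$

Now repeat the following round, with $y$ fixed.

Compute $u'=u(v,\sigma)$. If $u_i'<z_i/4$ for some $i$, return $u'$. Otherwise let $\bar y\in S(v,\sigma)$ be the average of the $m+2$ maximizers, with first part $\bar x$. Then

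$$y\le z\le4u'\le K\bar y .$$

So $\bar y-y/K$ is a positive multiple of a point of $Y$. Put $x'=\bar x-x/K$ and test $f(x')$. Replace $v$ by the vertex obtained, and $\sigma$ by a gauge of its value.

We show that each such round increases $r$ substantially. Let

$$\tau=\sigma(K^9/r)^{1/D}\le\sigma.$$

Apply Lemma 1(i) to the nodes $t^*+i\tau/D$. By (6), at one of these nodes $t$ we have $|p(t,x)|\ge\tau^{k-1}g/(K^3s^k)$. Also $p(t,x)\le0$, since $t\le f(x)$. On the other hand, Lemma 1(i) and (7) give

$$|p(t,\bar x)|\le K\|\bar x\|_\sigma\le K^5(\sigma/s)^k.$$

Consequently

$$s^kp(t,x')\ge\frac{\tau^{k-1}g}{K^4}-K^5\sigma^k\ge0,$$

because $(\tau/\sigma)^{k-1}\ge(\tau/\sigma)^D=K^9\sigma/g$. By (SIGN), the gap of $x'$ is at most $\tau$, so the new gauge is at most $5\tau$. Since $5^D\le K$, the new value of $r$ is at least

$$r\,(r/K^{10})^{1/D}\ge r^{1+1/(2D)}.$$

Thus the values of $r$, taken every $2D$ rounds, form a chain. The number $g$ and the gauges of vertex values lie in a sparse set, by Lemma 2 with $g$ appended to $\theta$. Hence TRY finishes after polynomially many rounds.

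The procedure TRY stops, in the sense of Lemma 3(c), only on finding an optimal vertex. By Lemma 3 this happens within polynomially many calls. $\Diamond$

**Theorem 1.** *Let $f$ be pseudolinear near a polytope $P$ given by $m$ inequalities with arbitrary real data, and let $p$ be a level equation of type $(D,\rho)$, with $D$ and $\rho$ known. Then an optimal vertex can be found by solving*

$$\operatorname{poly}(m,D)+O\big(\log(2+|I|/\rho)\big)$$

*linear programs, each with $O(m+D)$ variables and constraints. The other work amounts to $\operatorname{poly}(m,D)$ arithmetic operations, comparisons and evaluations of $f$ and $p$ per program.*

*In particular, if $p$ is a polynomial of degree at most $D$ in $t$, then $\operatorname{poly}(m,D)$ linear programs suffice, whatever the coefficients of $p$ and the data of $P$.*

**Proof.** If $\rho<\infty$, test $f(v_0)-2^j\rho/K$ for $j=0,1,\dots$ until a number below $t^*$ appears, and then bisect. After $O(\log(2+K|I|/\rho))$ tests we have a vertex with gap at most $\rho/K$. We take it as the new $v_0$. If $\rho=\infty$, this step is unnecessary.

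Now apply Lemma 5 with $k=D,D-1,\dots,1$. Since $\kappa\ge1$ everywhere, an optimal vertex is found by the last application at the latest. $\Diamond$

**Example.** Let $a_j(x)$ be the net cash flow in period $j=0,\dots,D$ of an investment mix $x\in P$. Suppose that, in a common interval of rates above $-1$, the present value of each mix vanishes exactly once and changes there from positive to negative. Then the internal rate of return has the level equation

$$p(t,x)=-\sum_ja_j(x)(1+t)^{D-j}.$$

The proof of Th. 1 uses pseudolinearity only through (SIGN), and maximization is covered by passing to $-f$ and $-p(-t,x)$. So a mix with the highest rate of return is found by $\operatorname{poly}(m,D)$ linear programs. The polynomials may have multiple or nearly multiple roots.

Th. 1 also applies to every sufficiently smooth objective.

**Corollary.** *Let $f\in C^3(X)$ be pseudolinear and nonconstant on a compact convex set $C\subset X$. Given access to a suitable equation* (3) *and its type, $f$ can be minimized over every polytope $P\subseteq C$ with $m$ inequalities by $\operatorname{poly}(m)+c(f,C)$ linear programs, where $c(f,C)$ does not depend on $P$.*

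**Proof.** Join a minimizer and a maximizer of $f$ on $C$ by a segment, and extend the segment slightly within $X$. By Prop. 1, $f$ has a positive derivative along it. Choosing $x_t$ on this segment makes (3) a $C^2$ function.

Differentiating $p(f(x),x)=0$ gives

$$\partial_tp(f(x),x)\,\nabla f(x)=\nabla f(x_{f(x)})\ne0.$$

So $p$ and $\partial_tp$ have no common zero on the compact set $f(C)\times C$. Therefore (2) holds there with $D=1$ and some $\rho>0$. $\Diamond$

### 3.2. Algebraic level equations

The level hyperplanes may move along an algebraic curve that has no polynomial parametrization. Consider the case when

$$p(t,x)=\sum_{i=1}^mG_i(t,\eta(t))\,x_i,\qquad G(t,\eta(t))=0\qquad(t\in I). \tag{8}$$

Here $\eta$ is a continuous real function, and $G,G_1,\dots,G_m$ are real polynomials of total degree at most $d$. The polynomial $G$ is monic in its second variable, and its discriminant is not identically zero. By *branch points* we mean the complex zeros of this discriminant; there are at most $d^2$ of them.

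We need a crude form of the Bernstein inequalities for algebraic functions (cf. [15]), and we include its proof.

**Lemma 6.** *Let $h(z)=\sum h_jz^j$ be holomorphic near the closed unit disc. Suppose that $\sum_{i=0}^DF_ih^i=0$, where the $F_i$ are polynomials of degree at most $D$, not all zero. Then*

$$|h_{D+1}|\le2^{\operatorname{poly}(D)}\max_{j\le D}|h_j|.$$

**Proof.** We may assume $h\ne0$ and, after dividing by a power of $h$, that $F_0\ne0$. Then $h$ divides $F_0$, so it has at most $D$ zeros in the disc, counted with multiplicity.

Choose a circle $|z|=r$, with $1/2\le r\le1$, whose distance from every zero of every nonzero $F_i$ is at least $1/(4(D+1)^2)$. On this circle each nonzero $|F_i|$ varies by a factor at most $2^{\operatorname{poly}(D)}$. At each point of the circle, the two largest terms of the equation agree in absolute value within a factor $D$. Hence the values of $\log|h|$ on the circle lie in at most $(D+1)^2$ intervals of polynomial length. The circle is connected, so $\log|h|$ has polynomially bounded oscillation on it.

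Write $h=q\psi$, where $q$ is the monic polynomial formed from the zeros of $h$ inside the circle. These are zeros of $F_0$, so $\log|q|$ also has polynomially bounded oscillation on the circle. The same therefore holds for the harmonic function $\log|\psi|$ on the disc $|z|\le r$.

Scale $h$ so that $\min|\psi|=1$ on this disc. By Cauchy's estimate, the $j$th Taylor coefficient of $1/\psi$ is at most $2^j$ in absolute value. So the coefficients of $q=h/\psi$ are bounded by $2^{D+1}\max_{j\le D}|h_j|$. This bounds $|h|=|q\psi|$ on the circle, and another application of Cauchy's estimate finishes the proof. $\Diamond$

**Theorem 2.** *Let $f$ have a level equation of the form* (8)*, and let the real parts of the branch points be given. Then $f$ can be minimized over $P$ with $\operatorname{poly}(m,d)$ linear programs, arithmetic operations, comparisons and evaluations of $f$ and $p$.*

**Proof.** Put $D=d^2$. Eliminating $\eta$ from (8) by a resultant gives

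$$\sum_{i=0}^dF_i(t;x)\,p(t,x)^i=0. \tag{9}$$

For each $x$ the $F_i$ have degree at most $D$ in $t$. They are not all zero, because $G$ is monic.

We first check (SP) for an arbitrary real $\gamma$. Let $v$ be a vertex with $f(v)\in I$, and let $i$ be the least index with $F_i(\cdot\,;v)\ne0$. The function $p(\cdot,v)$ vanishes on $I$ only at $f(v)$. Dividing (9) by $p^i$ and passing to the limit gives $F_i(f(v);v)=0$.

So $f(v)-\gamma$ is a root of the nonzero polynomial $F_i(\gamma+s;v)=\sum_j b_js^j$. Comparing the two largest terms, we see that $|f(v)-\gamma|$, if positive, is within a factor $D$ of some $|b_j/b_l|^{1/(l-j)}$. The $b_j$ are determined by polynomially many equations of polynomial size, namely the steps of a division-free computation of the resultant. Hence these radicals are simple over $\gamma$, $A$ and the coefficients in (8), and Lemma 2 gives (SP).

Let $Z$ consist of $f(v_0)$ and those real parts of branch points that are smaller than $f(v_0)$. By Lemma 4 we can compute a gauge of each $\gamma\in Z$. Let $5\delta$ be the smallest of these gauges. Then every branch point is at distance at least $\delta$ from $t^*$, and $t^*$ lies within $5\delta$ of a known number. A bounded number of bisections gives a vertex with gap at most $\delta/2$. We take it as the new $v_0$.

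For $t$ in the new interval $I$, the function $\eta$ extends holomorphically from $I$ to a neighbourhood of the closed disc of radius $\delta/3$ about $t$. Apply Lemma 6 to the resulting function $h(z)=p(t+\delta z/3,x)$, using (9). It shows that $p$ is of type $(D,\rho)$ with $\rho=\delta/2^{\operatorname{poly}(D)}$. Now $\log(2+|I|/\rho)\le\operatorname{poly}(D)$, and Th. 1 applies. $\Diamond$

### 3.3. Megiddo's parametric search with a black box

Lemmas 2 and 3 have a second consequence. Let $P=\{x\in R^m:Ax=b,\ x\ge0\}$ be a nonempty polytope, where $A$ has at most $m$ rows. For $c,d\in R^m$ consider the convex piecewise affine function

$$\varphi(\lambda)=\min\{c^Tx:\ x\in P,\ d^Tx=\lambda\},\qquad\lambda\in d^TP .$$

**Theorem 3.** *Let $\lambda^*\in d^TP$ be an unknown number that can be compared with any given number. Then an interval containing $\lambda^*$ on which $\varphi$ is affine (possibly a single point) can be found with $\operatorname{poly}(m)$ linear programs, comparisons and arithmetic operations. For rational $A,b,c,d$, all numbers computed have polynomial bit size.*

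**Proof.** We count the ends of $d^TP$ among the breakpoints of $\varphi$. To *probe* $\lambda$, compute a supporting line of $\varphi$ at $\lambda$ by duality. Two more linear programs give the interval on which this line touches the graph. If the interval contains $\lambda^*$, stop. Otherwise one of its ends is a breakpoint between $\lambda$ and $\lambda^*$.

Let $y^*$ be an optimal solution defining $\varphi(\lambda^*)$. For breakpoints $\alpha<\lambda^*<\beta$, let $S$ be the set of those $x\in P$ for which $(d^Tx,c^Tx)$ lies on or below the line through $(\alpha,\varphi(\alpha))$ and $(\beta,\varphi(\beta))$. Then $y^*\in S$ and $d^TS\subseteq[\alpha,\beta]$.

Both points on the graph are images of vertices of $P$. So the positive coordinatewise maxima of $S$ are simple over the data. We use these vectors of maxima as bounds in Lemma 3, starting from the coordinatewise maxima of $P$. We append $y^*$ to $\theta$.

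In TRY$(z)$, compute the range $[\lambda_0,\lambda_1]$ of $d^Tx$ on $\{x\in P:x\le z\}$, with ends attained at $x^0$ and $x^1$. Fail if the set is empty or the range misses $\lambda^*$. Otherwise bisect to an interval of length at most $(\lambda_1-\lambda_0)/(5m)$ containing $\lambda^*$, and probe its ends. Unless we stop, we obtain breakpoints with

$$0<\beta-\alpha\le(\lambda_1-\lambda_0)/(5m).$$

Return the vector $u'$ of coordinatewise maxima of the corresponding $S$.

Suppose that $z\le4u'$. Let $\bar x\in S$ be the average of the $m$ maximizers. Then $|x^1_i-x^0_i|\le z_i\le4m\bar x_i$ for all $i$, so both points $\bar x\pm(x^1-x^0)/(4m)$ belong to $P$. One of them belongs to $S$, since $S$ is cut from $P$ by a single halfspace. This gives $\beta-\alpha\ge(\lambda_1-\lambda_0)/(4m)$, a contradiction. Hence $u_i'<z_i/4$ for some $i$, and Lemma 3 applies.

Finally, each coordinate of a bound is the value of a linear program determined by the input and at most two vertices. Each $z_i$ is formed from two such values. Thus bit sizes do not accumulate from one call to the next. $\Diamond$

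For example, minimizing $c^Tx+(d^Tx)^2$ over $P$ reduces to linear programming in strongly polynomial time. Take for $\lambda^*$ the minimizer of $\varphi(\lambda)+\lambda^2$, and decide the comparisons from the one-sided slopes of $\varphi$.

**Remark.** It remains open whether $\operatorname{poly}(m)$ linear programs and gradient evaluations suffice for every pseudolinear function. Our proof depends on the fact that $\kappa$ takes at most $D$ values, and we know no substitute for this fact without a regularity assumption.

## References

[1] ABBOTT, J.: Quadratic interval refinement for real roots, *ACM Communications in Computer Algebra* **48** (2014), 3–12.

[2] ALLAMIGEON, X., DADUSH, D., LOHO, G., NATURA, B. and VÉGH, L. A.: Interior point methods are not worse than simplex, in: Proc. 63rd FOCS, 2022, pp. 267–277.

[3] BASU, S., POLLACK, R. and ROY, M.-F.: Algorithms in Real Algebraic Geometry, 2nd ed., Springer, 2006.

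[4] BECTOR, C. R. and BHATT, S. K.: Pseudo-monotonic interval programming, *Naval Research Logistics Quarterly* **25** (1978), 309–314.

[5] CHARNES, A. and COOPER, W. W.: Programming with linear fractional functionals, *Naval Research Logistics Quarterly* **9** (1962), 181–186.

[6] CHEW, K. L. and CHOO, E. U.: Pseudolinearity and efficiency, *Mathematical Programming* **28** (1984), 226–239.

[7] DADUSH, D., KOH, Z. K., NATURA, B. and VÉGH, L. A.: An accelerated Newton–Dinkelbach method and its application to two variables per inequality systems, arXiv:2004.08634.

[8] KOMLÓSI, S.: On pseudolinear fractional functions – the implicit function approach, *Mathematica Pannonica* **20** (2009), 257–274.

[9] MARTOS, B.: Nonlinear Programming: Theory and Methods, North-Holland, Amsterdam, 1975.

[10] MEGIDDO, N.: Combinatorial optimization with rational objective functions, *Mathematics of Operations Research* **4** (1979), 414–424.

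[11] NORTON, C. H., PLOTKIN, S. A. and TARDOS, É.: Using separation algorithms in fixed dimension, *Journal of Algorithms* **13** (1992), 79–98.

[12] OPENAI: Strongly polynomial linear programming, preprint, November 2026, github.com/openai/math.

[13] RADZIK, T.: Fractional combinatorial optimization, in: Handbook of Combinatorial Optimization, Vol. 1, Kluwer, 1998, pp. 429–478.

[14] RENEGAR, J.: On the computational complexity and geometry of the first-order theory of the reals, Parts I–III, *Journal of Symbolic Computation* **13** (1992), 255–352.

[15] ROYTWARF, N. and YOMDIN, Y.: Bernstein classes, *Annales de l'Institut Fourier* **47** (1997), 825–858.

[16] TOLEDO, S.: Maximizing non-linear concave functions in fixed dimension, in: Proc. 33rd FOCS, 1992, pp. 676–685.

[17] Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations, preprint, arXiv:2612.15390.
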